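# How Weak Must Interference Be for Energy Efficient Competition in MIMO Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a MIMO interference channel with nonsingular $n\times n$ direct channels, selfish rate maximization converges when the spectral radius $\rho$ of the interference matrix is below one. For energy efficiency, the known guarantees need a further condition on how users adapt their total power. This paper studies what a bound on $\rho$ alone can guarantee, for all noise levels and circuit powers, when each user accepts losing a fraction $\varepsilon$ of its best efficiency.

If the users waterfill, the threshold is exactly $\varepsilon=1/2$ for every $\rho\in(0,1)$: this loss is achievable, and any smaller one is PPAD-hard for large enough $n$. For fixed $\varepsilon<1/2$, the problem passes from polynomial time to PPAD-hard at $\rho=\exp(-n\lambda(\varepsilon)+O(\log n))$. The exponent $\lambda$ is explicit, and equals 6.3 dB per antenna for a 10% loss. If the users may also radiate a small isotropic power floor, a value of $\rho$ polynomially small in $n$ suffices. Without the waterfilling restriction, for fixed $n\ge2$ and $\varepsilon\to0$, the transition lies at $\log(1/\rho)=\Theta(\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon))$. All the positive results are achieved by decentralized, totally asynchronous algorithms.

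## I. Introduction

Links that share a band can allocate their power without a coordinator: each one measures its interference and answers with the covariance matrix that suits it best. When the payoff is the rate, a single number certifies this procedure. If the matrix $S$ of cross-to-direct gains has spectral radius $\rho(S)<1$, the Iterative WaterFilling Algorithm (IWFA) converges for all noise levels and power budgets. Such a network can be planned from its channels alone.

When the payoff is the Energy Efficiency (EE), each user also chooses its total power. This *power mapping* creates a second feedback loop, which becomes very sensitive at high SNR. We ask what can be guaranteed without any hypothesis on it. Given only a bound on $\rho(S)$, how close to equilibrium can an efficient algorithm bring the network?

### A. Related Works

The IWFA goes back to [2], and its asynchronous convergence on MIMO channels under $\rho(S)<1$ is proved in [3]. Sufficient conditions for EE games appear in [4]–[6] for multicarrier channels and in [7] for MIMO channels.

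The closest work is that of Thiran, Stupia and Vandendorpe [1]. They split the best response into a power mapping followed by waterfilling, and prove uniqueness and convergence when the power mapping has Lipschitz constant below $1-\rho(S)$. They note that this hypothesis is hard to verify, and leave its study open. We use their decomposition, but treat the power mapping as something to be designed.

Our lower bounds concern PPAD, the class that captures the computation of Nash equilibria [8]. They are reductions from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [9], who also used it to obtain tight bounds for graphical games [10]. Simulating logic gates by players is standard there. The difficulty here is to carry a bit across links so weak that the rate game is a contraction.

### B. Contributions

We consider nonsingular $n\times n$ direct channels and any number of users, with arbitrary noise covariances, circuit powers and budgets. For a relative loss $\varepsilon\in(0,1/2]$, let

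$$\lambda(\varepsilon)=\max_{0<t\le1}\Big\{\frac{1-\varepsilon}{\varepsilon}\big(e^{t-1}-t\big)-\big(t-1-\log t\big)\Big\}.\tag{1}$$

- **Waterfilling users.** For $\varepsilon<1/2$, a simple power mapping reaches loss $\varepsilon$ when $\rho(S)<\varepsilon^4e^{-n\lambda}/(16n^2)$. The task is PPAD-hard under any bound $\rho$ with $6n\varepsilon^{-1}e^{-(n-2)\lambda}<\rho<1$. Hence $\lambda$ is the exact exponent per antenna, and centralized computation cannot improve it unless PPAD is solvable in polynomial time.
- **Unrestricted users.** With a power floor, $\rho(S)\le(n/\varepsilon)^{-80/\varepsilon}$ suffices. We also determine the order of the critical value of $\log(1/\rho)$ for small $\varepsilon$, when $n\geq2$ is at most polynomial in $1/\varepsilon$.

The positive results concern approximate equilibria. The lower bounds show that this restriction is needed at every positive interference level.

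### C. Organization

Section II describes the game. Section III constructs the two approximate best responses. Section IV states the thresholds, and Section V treats decentralized iterations. The reductions are in the appendices.

### D. Notations

Logarithms are natural and $\log^+x=\max(\log x,0)$. The symbol $(\cdot)^+$ denotes the positive part of a number or of a Hermitian matrix, and $\preceq$ is the semidefinite order. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The coordinate vectors are $e_k$.

## II. System Model

There are $Q$ users. User $q$ has circuit power $\Psi_q>0$ and budget $P_q>0$, and chooses a covariance $X_q\succeq0$ with $\operatorname{Tr}X_q\le P_q$. The channel from transmitter $r$ to receiver $q$ is $H_{qr}\in\mathbb C^{n\times n}$, with $H_{qq}$ nonsingular. Put $G_{qr}=H_{qq}^{-1}H_{qr}$. After equalization, receiver $q$ sees the noise-plus-interference covariance

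$$N_q(X)=Z_q+\sum_{r\ne q}G_{qr}X_rG_{qr}^H,\qquad Z_q\succ0.$$

Its payoff is

$$\mathrm{EE}_q(X)=\frac{\log\det(I+N_q(X)^{-1}X_q)}{\Psi_q+\operatorname{Tr}X_q}.$$

As in [1], the interference matrix has entries $S_{qr}=\|G_{qr}\|^2$ for $r\neq q$, and $S_{qq}=0$. Diagonal matrices $G_{qr}$ and $Z_q$ describe an OFDM network with $n$ subcarriers.

A feasible covariance is an **$\varepsilon$-best response** ($\varepsilon$-BR) if it earns at least $1-\varepsilon$ times the largest feasible EE. A profile of mutual $\varepsilon$-BRs is an **$\varepsilon$-Nash equilibrium** ($\varepsilon$-NE).

Either notion is called **waterfilling** if each covariance involved also maximizes the rate among those with the same trace. Exact equilibria have this property, and so does any fixed point of an IWFA, whatever its power mapping.

For complexity statements, $n$ and the rationals $\varepsilon$ and $\rho$ are fixed. The input is a network with rational data and $\rho(S)\le\rho$, together with an accuracy $\xi$ written in binary. To *compute* an equilibrium of a given kind means to output a profile within Frobenius distance $\xi$ of one. Our hardness results hold already for $\xi=10^{-6}$.

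Throughout, $0<\varepsilon\le1/2$ and

$$u=\frac{\varepsilon}{1-\varepsilon}\in(0,1],\qquad \frac1{1+u}=1-\varepsilon .$$

We set $\phi(t)=t-1-\log t$ for $0<t\le1$, and $\phi(t)=0$ for $t>1$. On $(0,1]$ one has $e^{t-1}-t\le(1-t)^2/2\le\phi(t)$, and the three quantities are asymptotically equivalent as $t\to1$. Therefore $\lambda(1/2)=0$, while $\lambda(\varepsilon)>0$ for $\varepsilon<1/2$.

## III. Best Response Analysis

We first recall the exact best response, and then give two ways of making it less sensitive. The user index is dropped.

### A. Exact Best Response

Let $N\succ0$ have eigenvalues $d_1\le\dots\le d_n$. Waterfilling a power $P$ gives the covariance $W(P,N)=(\nu I-N)^+$, where the *level* $\nu$ satisfies $\sum_k(\nu-d_k)^+=P$. The resulting rate and efficiency are

$$C(P)=\sum_k\log^+\frac{\nu}{d_k},\qquad E(P)=\frac{C(P)}{\Psi+P}.$$

The function $C$ is concave, with $C(0)=0$ and $C'(P)=1/\nu$. Define

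$$H(\mu)=\max_{P\ge0}\{\mu C(P)-P\}=\mu\sum_k\phi(d_k/\mu).\tag{2}$$

Its derivative is the rate at level $\mu$. By Dinkelbach's characterization [11], the optimal level without a budget is the root $\mu^*$ of $H(\mu)=\Psi$, and the optimal efficiency is $E^*=1/\mu^*$. The function $E$ increases up to the corresponding power $P^*$ and decreases afterwards. We call a power $P$ *$\varepsilon$-good* if $E(P)\ge(1-\varepsilon)E^*$.

Four facts will be used.

**(F1)** $C'\ge E^*$ on $[0,P^*]$, because $\nu\le\mu^*$ there.

**(F2)** If $N\preceq aN'$ with $a\ge1$, then $C(P,N)\ge C(P/a,N')\ge C(P,N')/a$. Hence $\mu^*(N)\le a\mu^*(N')$.

**(F3)** If $P$ is $\varepsilon$-good, then $E(\min(P,\bar P))\ge(1-\varepsilon)\max_{[0,\bar P]}E$ for every budget $\bar P$. This follows from the unimodality of $E$.

**(F4)** $\|W(P,N)-W(P',N')\|_F\le|P-P'|+\|N-N'\|_F$, as in [1]. Indeed, $W(P,N)$ is the projection of $-N$ onto the covariances of trace $P$ [3, Lemma 1], and $W(P,N)-W(P',N)$ is semidefinite with trace $P-P'$.

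### B. The Lazy Power Mapping

Let $P_-(N)$ be the smallest $\varepsilon$-good power, and define

$$\pi(N)=\max\{u\Psi,\;P_-(N)\}.\tag{3}$$

The user stays at the constant power $u\Psi$ whenever that is good enough, and otherwise moves as little as it can.

This power is always $\varepsilon$-good. The claim is clear if $u\Psi\le P^*$. If $u\Psi>P^*$, then $E(u\Psi)\ge C(P^*)/((1+u)\Psi)\ge(1-\varepsilon)E^*$.

The key point is that a user with one very clean mode never needs to move.

**Lemma 1.** *If $u\Psi$ is not $\varepsilon$-good, then $d_1\ge\Psi\,\big(u/(en)\big)^2e^{-n\lambda}$.*

*Proof.* Let $\nu$ and $C_0$ be the level and the rate at power $u\Psi$. Put $\mu=\Psi/C_0$ and $s=\nu/\mu$. Since $E(u\Psi)=(1-\varepsilon)/\mu$, the hypothesis says that $\mu>\mu^*$. Thus $H(\mu)>\Psi=\mu C_0$, that is,

$$\sum_k\phi(d_k/\mu)>\sum_k\log^+(\nu/d_k).\tag{4}$$

Because $\phi(t)\le\log^+(1/t)$, this forces $s<1$.

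Let $t_k=\min(d_k/\mu,s)$, and let $\bar t$ be their mean. As $\phi$ is nonincreasing, (4) gives $\sum_k\phi(t_k)>\sum_k\log(s/t_k)$, which simplifies to

$$s<e^{\bar t-1}.$$

The power constraint reads $n(s-\bar t)=u\Psi/\mu=uC_0$. For $n\geq2$, Jensen's inequality gives

$$\sum_{k\ge2}\log\frac s{t_k}\ge(n-1)\log\frac{(n-1)s}{n\bar t}\ge(n-1)\log\frac s{\bar t}-1,$$

and the final bound is trivial for $n=1$. Subtracting it from $C_0$ yields

$$\log\frac\nu{d_1}\le\frac{n(s-\bar t)}u-(n-1)\log\frac s{\bar t}+1 .$$

Set $t=\max(\bar t,su/n)$. Then $t\le s\le e^{t-1}$, $\;0\le t-\bar t\le u/n$ and $s/t\le n/u$. Consequently

$$\log\frac\nu{d_1}\le n\Big[\frac{s-t}u-\log\frac st\Big]+\log\frac nu+2 .$$

The bracket is convex in $s$. It vanishes at $s=t$, and by (1) it is at most $\lambda$ at $s=e^{t-1}$. It is therefore at most $\lambda$. The lemma follows from $\nu\ge u\Psi/n$. ∎

**Lemma 2** (Lazy response). *For a user with budget $\bar P$, the covariance $B(N)=W(\min(\pi(N),\bar P),N)$ is a waterfilling $\varepsilon$-BR. On all positive definite matrices, $B$ is Lipschitz in the Frobenius norm with constant $16n^2\varepsilon^{-4}e^{n\lambda}$. If $\varepsilon=1/2$, then $\pi\equiv\Psi$ and the constant can be taken to be $1$.*

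*Proof.* The first claim follows from (F3).

Suppose that $\pi(N')>\pi(N)$, and put $P=P_-(N)$ and $P'=P_-(N')$. Then $P\le\pi(N)<\pi(N')=P'$, and Lemma 1 applies to $N'$. Let $\tau=\|N-N'\|/d_1(N')$. We claim that

$$\frac{C(P,N')}{E^*(N')}\ge(1-2\tau)\frac{C(P,N)}{E^*(N)}=(1-2\tau)(1-\varepsilon)(\Psi+P).$$

This is trivial if $\tau\ge1/2$. Otherwise it follows from $(1-\tau)N'\preceq N\preceq(1+\tau)N'$ and (F2). By (F1),

$$(1-\varepsilon)(\Psi+P')=\frac{C(P',N')}{E^*(N')}\ge\frac{C(P,N')}{E^*(N')}+P'-P .$$

Together, these inequalities give $\varepsilon(P'-P)\le2\tau(\Psi+P)$.

Applying (F1) to $N$ gives $(1-\varepsilon)(\Psi+P)\ge P$, so $\Psi+P\le\Psi/\varepsilon$. Lemma 1 and $u\ge\varepsilon$ now yield

$$\pi(N')-\pi(N)\le2e^2n^2\varepsilon^{-4}e^{n\lambda}\|N-N'\|.$$

The Lipschitz bound follows from (F4) and $2e^2<15$.

Finally, concavity gives $C(P)\le C(\Psi)\max(1,P/\Psi)\le C(\Psi)(\Psi+P)/\Psi$ for every $P$. Hence $E^*\le2E(\Psi)$, and $\Psi$ is always $\frac12$-good. ∎

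The last step is the familiar break-even argument of matching a variable cost to a fixed one. Section IV shows that it is optimal here.

### C. A Response with a Power Floor

Waterfilling leaves some modes exactly empty. A quiet receiver listening to such a mode can see its interference change by an unbounded factor. A power floor prevents this.

Set

$$\delta=\frac\varepsilon4,\quad K=\frac n{\delta^2},\quad\kappa=\log K,\quad\ell=\min\Big\{\frac{2\kappa}\delta,\Big(\frac{n\kappa^2}\delta\Big)^{1/3}\Big\}.$$

User $q$ lowers its budget to $\bar P_q=\min(P_q,\Psi_q/\delta)$ and keeps its covariance in

$$\mathcal X_q=\{X:\ X\succeq(\bar P_q/K)I,\ \operatorname{Tr}X\le\bar P_q\}.$$

If all users do so, any two matrices $N,N^0$ measured by the same receiver satisfy

$$K^{-1}N^0\preceq N\preceq KN^0.\tag{5}$$

Each user stores its first measurement $N^0$, with eigenvalues $d_k^0$ and optimal level $\mu_0$. It declares the index $k$ *frozen* if $d_k^0\le\mu_0e^{-\ell-2\kappa}$.

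Given a later measurement $N$, the user sets $\tilde d_k=d_k^0$ for frozen indices and $\tilde d_k=d_k$ for the others. It computes the optimal level $\tilde\mu$ of the spectrum $\tilde d$, and the power $\tilde\pi(N)=\sum_k(\tilde\mu-d_k)^+$. Its response is

$$\tilde B(N)=(1-\delta)\,W\big(\min(\tilde\pi(N),\bar P),N\big)+\frac{\bar P}KI.\tag{6}$$

This matrix belongs to $\mathcal X_q$, since the floor has trace $\delta^2\bar P$.

**Lemma 3** (Floored response). *On the matrices satisfying (5), $\tilde B(N)$ is an $\varepsilon$-BR, and $\tilde B$ is Lipschitz in the Frobenius norm with constant $e^{\ell+5\kappa}$.*

*Proof.* Both $d$ and $\tilde d$ lie in the box $\prod_k[d_k^0/K,Kd_k^0]$. By (F2), the optimal level of any spectrum in this box lies in $J=[\mu_0/K,K\mu_0]$. At any level in $J$, a frozen mode has rate at least $\ell$, and any other mode has rate at most $\ell+4\kappa$.

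*Sensitivity.* Differentiating $H(\mu^*)=\Psi$ gives

$$\frac{\partial\mu^*}{\partial d_k}=\frac{\gamma_k}{\sum_j\log(1+\gamma_j)},\qquad\gamma_k=(\mu^*/d_k-1)^+ .$$

Since $\gamma\le(1+\gamma)\log(1+\gamma)$, the sum of these derivatives over the unfrozen indices is at most $e^{\ell+4\kappa}$ throughout the box. By Weyl's inequality, $\tilde\pi$ is Lipschitz with constant $n(1+e^{\ell+4\kappa})$. The stated constant follows from (F4) and $K\ge64n$. It still holds if indices within a factor $2$ of the freezing threshold are left unfrozen, so that comparison need not be exact.

*Efficiency.* We show that $P=\tilde\pi(N)$ is $\delta$-good. Let $f$ be the number of frozen indices. If $f=0$, then $P=P^*$, so assume $f\ge1$. Write $\mu=\mu^*(N)$ and $\eta=\kappa/\ell$, and let $\tilde H$ be the function (2) for $\tilde d$.

Since $|t\phi'(t)|\le1$, we have $|H(\nu)-\tilde H(\nu)|\le\nu f\kappa$. Both functions have slope at least $f\ell$ on $J$, and $H(\mu)=\tilde H(\tilde\mu)=\Psi$. Hence

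$$|\mu-\tilde\mu|\le\eta\min(\mu,\tilde\mu).$$

This gives two bounds on the relative loss.

First, $\tilde\mu C(P)-P=H(\tilde\mu)\ge\Psi-\tilde\mu f\kappa$ and $C(P)\ge f\ell$. Thus $\Psi+P\le(1+\eta)^2\mu C(P)$, and the loss is at most $2\eta$.

Second, the function $p\mapsto\Psi+p-\mu C(p)$ vanishes at $P^*$. Its derivative $1-\mu/\nu$ has modulus at most $\eta$ between $P^*$ and $P$, and $|P-P^*|\le n\eta\mu$. As $\Psi+P\ge\mu C(P)\ge\mu\ell$,

$$1-\frac{E(P)}{E^*}=\frac{\Psi+P-\mu C(P)}{\Psi+P}\le\frac{n\kappa^2}{\ell^3}.$$

By the choice of $\ell$, one of the two bounds is at most $\delta$.

It remains to account for the other modifications. By (F1), lowering the budget to $\Psi/\delta$ divides the best efficiency by at most $1+\delta$. The scaling in (6) retains at least a fraction $1-\delta$ of the rate. The floor consumes at most $\delta\Psi$. With (F3), the overall ratio is at least $(1-\delta)^2/(1+\delta)^2\ge1-\varepsilon$. ∎

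## IV. Nash Equilibrium Problem

Lipschitz responses lead to equilibria through the usual block-contraction argument [1], [3].

**Lemma 4.** *Suppose that all users apply the lazy response, or all apply the floored response. Let $A$ be the corresponding Lipschitz constant. If $\rho(S)\le\rho$ and $A\rho<1$, the joint response is a contraction in a weighted block-maximum norm. Its fixed point can be computed in polynomial time.*

*Proof.* We have $\|N_q(X)-N_q(X')\|_F\le\sum_rS_{qr}\|X_r-X'_r\|_F$. Fix $\theta\in(A\rho,1)$ and let $w=(I-AS/\theta)^{-1}\mathbf 1$. Then $w\ge\mathbf1$ and $ASw\le\theta w$. The joint response therefore contracts by $\theta$ in the norm $\max_q\|X_q\|_F/w_q$.

Since $|\det(I-AS/\theta)|\ge(1-A\rho/\theta)^Q$, Cramer's rule bounds $\log\max_qw_q$ by a polynomial in the input length. Polynomially many rounds thus give accuracy $\xi$. Each response needs an eigendecomposition and a bounded number of scalar bisections. Rounding errors are damped geometrically, so polynomially many bits suffice. ∎

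### A. Waterfilling Equilibria

**Proposition 1** (Exact exponent for waterfilling users). *Consider the computation of a waterfilling $\varepsilon$-NE in networks with nonsingular $n\times n$ direct channels and $\rho(S)\le\rho$.*

*(a) If $\varepsilon=1/2$ and $\rho<1$, it takes polynomial time.*

*(b) If $\varepsilon<1/2$, it takes polynomial time when*

$$\rho<\frac{\varepsilon^4}{16n^2}\,e^{-n\lambda(\varepsilon)}.$$

*(c) If $\varepsilon<1/2$, it is PPAD-hard, even for OFDM networks, when*

$$\frac{6n}\varepsilon\,e^{-(n-2)\lambda(\varepsilon)}<\rho<1.$$

*Proof.* Parts (a) and (b) follow from Lemmas 2 and 4. Part (c) is proved in Appendices A and B. ∎

**Corollary 1.** *Fix $\rho\in(0,1)$. A waterfilling $\frac12$-NE is computable in polynomial time for every $n$. For each $\varepsilon<1/2$, computing a waterfilling $\varepsilon$-NE is PPAD-hard for all sufficiently large $n$.*

Thus, among guarantees that do not depend on the dimension, no tractable choice of powers improves on the constant $\min(\Psi_q,P_q)$, however weak the interference is.

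For fixed $\varepsilon<1/2$, the isolation $\log(1/\rho)$ at the transition is $n\lambda(\varepsilon)+O(\log n)$. Evaluating (1) gives the following values.

| Loss $\varepsilon$ | 50% | 20% | 10% | 5% | 1% |
|---|---|---|---|---|---|
| $\lambda$ in dB per antenna or subcarrier | 0 | 1.25 | 6.3 | 19.3 | 140 |

### B. Unrestricted Equilibria

Define

$$\Lambda(k)=\min\Big\{\frac k\varepsilon,\ \Big(\frac{nk^2}\varepsilon\Big)^{1/3}\Big\}.$$

**Proposition 2** (Threshold for unrestricted users). *There are absolute constants $c,\varepsilon_0>0$ for which the following holds. Consider the computation of an $\varepsilon$-NE in networks with nonsingular $n\times n$ direct channels and $\rho(S)\le\rho$.*

*(a) If $\varepsilon\le1/2$ and $\log(1/\rho)\ge80\,\Lambda(\log(n/\varepsilon))$, it takes polynomial time.*

*(b) If $n\ge2$, $\varepsilon\le\varepsilon_0$ and $\log(1/\rho)\le c\,\Lambda(\log(1/\varepsilon))$, it is PPAD-hard.*

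*Proof.* Put $k=\log(n/\varepsilon)$. The parameters of Section III-C satisfy $\kappa\le6k$ and $\ell\le48\Lambda(k)$. Moreover $k\le\Lambda(k)$, because $k\le n/\varepsilon$. Hence $\ell+5\kappa\le78\Lambda(k)$, and (a) follows from Lemmas 3 and 4. Part (b) is proved in Appendices A and C. ∎

The two bounds have the same order whenever $n$ is at most a fixed power of $1/\varepsilon$. In particular, for fixed $n\ge2$ and $\varepsilon\to0$, the transition is at

$$\log(1/\rho)=\Theta\big(\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon)\big).$$

### C. Comparison

- **Rate versus EE.** The rate game is solvable to any accuracy for every $\rho<1$. By Proposition 2(b), for every $\rho>0$ some constant loss is PPAD-hard in the EE game, already with two antennas. This obstruction applies to all algorithms, whether they come from the variational framework, the contraction framework, or any other.
- **Waterfilling versus a floor.** Fix $\varepsilon<1/2$ and take $n$ large. Throughout the range $e^{-n\lambda/2}\le\rho\le(n/\varepsilon)^{-80/\varepsilon}$, an $\varepsilon$-NE is easy to compute while a waterfilling one is PPAD-hard. Spending a little power on modes that do not merit it increases the tolerable interference exponentially.

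## V. Iterative Algorithm

We use the totally asynchronous model of [1], [12]. Every user updates infinitely often, possibly from outdated measurements, and old information is eventually discarded.

**Algorithm 1** (user $q$).

1. Start from any feasible covariance. In the floored version, start in $\mathcal X_q$.
2. At each update time, measure $N_q$. In the floored version, store the first measurement as $N_q^0$.
3. Transmit $B(N_q)$ in the lazy version, or $\tilde B(N_q)$ in the floored version.

No message is exchanged, and no user needs to know a cross channel.

**Proposition 3** (Convergence). *Under the hypotheses of Proposition 1(a) or 1(b), the lazy version converges to a waterfilling $\varepsilon$-NE for every totally asynchronous schedule. Under those of Proposition 2(a), the floored version converges to an $\varepsilon$-NE for every such schedule. With synchronous updates, the convergence is linear.*

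*Proof.* Each user applies one fixed map from its first update on. By Lemma 4, these maps form a block contraction, so the asynchronous convergence theorem [12, Ch. 6] applies. Lemmas 2 and 3 identify the limit. ∎

For iterations of best-response type, the lower bounds need no complexity assumption.

**Proposition 4** (Non-convergence). *Under the hypotheses of Proposition 1(c), there is a two-user OFDM network with $\rho(S)\le\rho$ and an initial profile from which no synchronous sequence of waterfilling $\varepsilon$-BRs converges. Under those of Proposition 2(b), there is a MIMO network with $\rho(S)\le\rho$ and an initial profile from which no synchronous sequence of $\varepsilon$-BRs converges.*

*Proof.* For the first claim, let two of the relays of Appendix B drive each other with gain $g$. Then $\rho(S)=g<\rho$. Start with one output equal to $0$ and the other equal to $s\varepsilon/(2n)$. By Lemma 6, the relays exchange their on and off states at every step.

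For the second claim, take the wire of Appendix C and identify its source with its terminal. Start with this inverter and all the readers high. The inverter is low at time $1$, and the wire reproduces its state three steps later. It is therefore high at times $3j$ and low at times $3j+1$. ∎

Exact best responses are waterfilling $\varepsilon$-BRs for every $\varepsilon$, and $\lambda(\varepsilon)$ is of order $1/\varepsilon$ as $\varepsilon\to0$. Taking $n=3$ shows that the EE-IWFA of [1] can fail to converge at arbitrarily small $\rho(S)$. Its hypothesis on the power mapping cannot be replaced by any fixed positive bound on the spectral radius.

## VI. Conclusion

For nonsingular square direct channels, we have quantified the cost of dropping every condition on the power mapping. With waterfilling, the condition of the rate game guarantees half of the best efficiency, and any better guarantee costs $\lambda(\varepsilon)$ nats of isolation per antenna to leading order. A power floor reduces the required isolation from linear to at most logarithmic in the number of antennas.

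These are worst-case statements, and the hard networks contain modes of extremely high SNR. One gap remains: for unrestricted equilibria with fixed $\varepsilon$ and $n\to\infty$, we do not know whether the factor $\log n$ in Proposition 2(a) is necessary.

## Appendix A: Reduction from Pure-Circuit

An instance of Pure-Circuit consists of variables and gates, each variable being the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to each variable, subject to the following rules.

- **NOR** has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- **PURIFY** has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [9].

Our networks have diagonal $Z_q$, and each nonzero cross channel has the form $G_{qr}=\sqrt g\,e_ie_j^H$. Such a *link of gain $g$* adds $g[X_r]_{jj}$ to the noise of mode $i$ of user $q$, and gives $S_{qr}=g$. Every $N_q$ is then diagonal. By Hadamard's inequality, the diagonal part of an $\varepsilon$-BR is again an $\varepsilon$-BR. It therefore suffices to study the powers on the modes.

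An **inverter** is a user with circuit power $1$ and budget $1$. Its first mode has noise $1+y$, where $y$ is the interference it receives. Its other modes have noise $20$. Its *output* $x$ is its power on the first mode. We call the output *high* if $x\ge1/20$. We call it *low* if $x=0$ in the waterfilling problem, or if $x\le2\varepsilon$ in the unrestricted problem. In the latter we assume $2\varepsilon\le10^{-6}$.

**Lemma 5.** *Let $n\ge2$ and consider an $\varepsilon$-BR of the relevant kind. The output is high if $y\le1$, and low if $y\ge50$.*

*Proof.* If $y\le1$, the best efficiency is at least $\frac12\log\frac32>\frac15$. Output $x$ gives efficiency at most $x+1/40$. Hence $x\ge1/10-1/40>1/20$.

Let $y\ge50$. A waterfilling level is at most $21$, which gives $x=0$. In the unrestricted case, move the power $x$ to the second mode. The consumption is unchanged, the rate grows by at least $x/21-x/51\ge x/40$, and the new rate is at most $1/20$. Hence $x/40\le\varepsilon/20$. ∎

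A **wire** is a fixed acyclic subnetwork leading from a *source* inverter to a *terminal* inverter. It must make the terminal high when the source is high, and low when the source is low. Appendices B and C construct wires for the two problems.

Given a wire, represent each variable by an inverter, and each gate as follows.

- For NOR, a new inverter hears both inputs with gain $2500$. It is the source of a wire whose terminal is the output variable.
- For PURIFY, two new inverters hear the input with gains $2500$ and $160000$. Each drives another inverter with gain $2500$, and each of those is the source of a wire to one output variable.

Consider a profile within $10^{-6}$ of an equilibrium of the relevant kind. Read a variable as $1$ if its reported output is at least $1/25$, as $0$ if it is at most $5\cdot10^{-6}$, and as $\bot$ otherwise.

High outputs are read as $1$, and low outputs as $0$. A variable read as $1$ causes interference at least $50$ in each gate inverter that hears it. A gate inverter whose inputs are all read as $0$ receives at most $1$. Finally, whatever the input $x$ of a PURIFY gate is, either $2500x\le1$ or $160000x\ge50$. By Lemma 5, all gate rules hold.

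It remains to control $\rho(S)$. Let $\sigma_q=\sum_rS_{qr}$. Then

$$\rho(S)\le\max_{\text{cycles }\Gamma}\Big(\prod_{q\in\Gamma}\sigma_q\Big)^{1/|\Gamma|}.\tag{7}$$

To see this, assume $\rho(S)>0$ and take a nonnegative Perron vector $v$. If $v_q>0$, some interferer $r$ of $q$ satisfies $\rho(S)v_q\le\sigma_qv_r$. Follow such interferers until a cycle closes, and multiply the inequalities.

Every cycle in our network splits into *segments* that run from one variable, through a gate and a wire, to the next variable. It suffices to bound the geometric mean of the $\sigma_q$ on each segment.

## Appendix B: A Wire for Waterfilling Users

Assume the hypotheses of Proposition 1(c), and put $m=n-2$. They imply $m\lambda\ge1$. Let $t\in(0,1)$ attain the maximum in (1), and set

$$s=e^{t-1},\qquad\Psi=\frac{m(s-t)}u,\qquad D=m(1-t).$$

Then $D\ge u\Psi$ and $m\log(s/t)=\Psi-m\lambda$.

A **relay** is a user with circuit power $\Psi$ and budget $n$. It has an input mode with noise $z+y$, where $y$ is the interference, an output mode with noise $s$, and $m$ modes with noise $t$. This spectrum makes Lemma 1 nearly tight.

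**Lemma 6.** *For sufficiently small $z>0$, every waterfilling $\varepsilon$-BR of a relay has output power $0$ if $y=0$, and output power at least $s\varepsilon/(2n)$ if $y\ge se^{1-m\lambda}$.*

*Proof.* Let $y=0$ and $z\to0$. Eventually $\mu^*<s$, so every level at least $s$ has efficiency at most that of level $s$. This efficiency is asymptotic to $\log(1/z)/((1+u)\Psi+s)$. Placing power $s/4$ on the input mode alone gives asymptotically $\log(1/z)/(\Psi+s/4)$. The ratio tends to a number below $1/(1+u)=1-\varepsilon$. Hence the level is below $s$, and the output mode is empty.

Now let $y\ge se^{1-m\lambda}$. Put

$$b=(s-z-y)^+,\qquad\Delta=m\lambda-\log^+\frac s{z+y}\ \ge1.$$

At level $s$, the rate is $\Psi-\Delta$ and the total consumption is $(1+u)\Psi+b$. Every level in $[s,se^{\varepsilon/(2n)}]$ therefore has efficiency at most

$$E_0=\frac{\Psi-\Delta+\varepsilon/2}{(1+u)\Psi+b}.$$

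Starting from level $s$, raise only the $m$ identical modes to level $1$. This deviation is feasible and has efficiency

$$E_1=\frac{\Psi+D-\Delta}{\Psi+D+b}.$$

Since $\Psi+D\ge(1+u)\Psi$,

$$\frac{E_0}{E_1}\le(1-\varepsilon)\,\frac{1-(\Delta-\varepsilon/2)/\Psi}{1-\Delta/(\Psi+D)}<1-\varepsilon.\tag{8}$$

The last step uses $\Delta/(\Psi+D)\le(1-\varepsilon)\Delta/\Psi\le(\Delta-\varepsilon)/\Psi$.

The deviation spends more power than level $s$ and is more efficient. By unimodality, levels below $s$ are worse than level $s$. The level must thus exceed $se^{\varepsilon/(2n)}$, which proves the claim. ∎

The strict inequality (8) depends on $y$ only through $\min(z+y,s)$, which ranges over a compact interval. It survives a small perturbation of the constants to rational values, after which a rational $z$ is fixed.

*Proof of Proposition 1(c).* Choose a rational square $g$ with

$$\frac{2en}\varepsilon\,e^{-m\lambda}<g<\rho.$$

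Form a chain of $k$ relays, linking each output mode to the next input mode with gain $g$. The source drives the first relay with gain $25$. The last relay drives an inverter with a fixed gain of at least $100n/(s\varepsilon)$, and that inverter drives the terminal with gain $2500$. By Lemmas 5 and 6, this is a wire.

A segment contains $k-1$ users with $\sigma_q=g$, and at most five others whose $\sigma_q$ do not depend on $k$. For a large constant $k$, its geometric mean is below $\rho$. By (7), $\rho(S)\le\rho$.

Finally, take $k$ even, and let the relays alternate between input mode $1$ with output mode $2$, and the reverse. Every link then joins two modes with the same index, so the network is an OFDM network. ∎

## Appendix C: A Wire for Unrestricted Users

A low source may now leak power $2\varepsilon$, and a user may misallocate a few of its modes. The wire must tolerate both effects. All estimates below are for $\varepsilon\to0$, uniformly in $n\ge2$. In this appendix, set

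$$\kappa=\log\frac1\varepsilon,\qquad m=\min\Big\{n-1,\Big\lfloor\frac{10^{-18}\kappa}{\varepsilon^2}\Big\rfloor\Big\},$$

$$\ell=10^{-3}\Big(\frac{m\kappa^2}\varepsilon\Big)^{1/3},\qquad\eta=\frac\kappa{8\ell},\qquad g=e^{-\ell+\kappa/2}.$$

Then $\eta\to0$ and $m\eta\le\ell$. Moreover, $\ell$ is at least an absolute constant times $\Lambda(\kappa)$.

A **sensor** is a user with circuit power $\ell$ and budget $10\ell$. Its input mode has noise $g(\varepsilon+x)$, where $x$ is the output of the source. It has $m$ output modes with noise $1$. Any remaining modes have noise $2$.

**Lemma 7.** *For small enough $\varepsilon$, every $\varepsilon$-BR of the sensor has the following property. All but $10^{-4}m$ of the output modes carry power at least $\eta/2$ if the source is high, and at most $\eta/100$ if it is low.*

*Proof.* The input noise is $e^{-r}$, where $r=\ell\mp\kappa/2+O(1)$ and the upper sign corresponds to a high source. For $|a|\le8$, formula (2) gives

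$$H(1+a\eta)=\ell+\Big(\frac a8\mp\frac12\Big)\kappa+o(\kappa)+h.$$

Here $h$ is the contribution of the output modes, and

$$0\le h\le m(a^+\eta)^2/2\le(a^+)^2\kappa/16.$$

Let $\mu$ be the root of $H(\mu)=\ell$. Taking $a=1$ and $a=8$ shows that $1+\eta<\mu<1+8\eta$ for a high source. Taking $a=-1$ shows that $\mu<1-\eta$ for a low source. In both cases $P^*\le2+8m\eta<10\ell$, so the best feasible efficiency is $1/\mu$.

Let $p_k$ be the powers of an $\varepsilon$-BR, and put $f_k(p)=p-\mu\log(1+p/d_k)$. Since $\ell=H(\mu)=-\sum_k\min_{p\geq0} f_k(p)$,

$$\sum_k\big(f_k(p_k)-\min f_k\big)\le\varepsilon\Big(\ell+\sum_kp_k\Big)\le11\varepsilon\ell.\tag{9}$$

Consider an output mode. For a high source, $-f_k'(p)\ge(\eta-p)/2$ on $[0,\eta]$. A power below $\eta/2$ thus contributes at least $\eta^2/16$ to (9). For a low source, $f_k'\ge\eta$, so a power above $\eta/100$ contributes at least $\eta^2/100$. The number of exceptional modes is therefore at most

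$$1100\,\varepsilon\ell/\eta^2=70400\,\varepsilon\ell^3/\kappa^2<10^{-4}m.\qquad∎$$

*Proof of Proposition 2(b).* Let each output mode of the sensor drive its own inverter, called a *reader*, with gain $100/\eta$. The terminal hears every reader with gain $2500/m$.

If the source is high, all but $10^{-4}m$ readers are low. The terminal receives at most $2500(10^{-4}+2\varepsilon)<1$ and is high. If the source is low, all but $10^{-4}m$ readers are high. The terminal receives at least $125(1-10^{-4})>50$ and is low. This is a wire, and the slack in the estimates allows its constants to be rounded to rational data.

A segment has at most five users. The product of their $\sigma_q$ is $O(g/\eta)$, which is at most $e^{-\ell/2}$ for small $\varepsilon$. By (7), $\rho(S)\le e^{-\ell/10}\le e^{-c\Lambda(\kappa)}$ for an absolute constant $c>0$. ∎
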